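# Which Mappings and Learning Rates Make Orchestrated Value Mapping Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Orchestrated value mapping (Fatemi & Tavakoli, 2022) splits the reward into channels and learns each channel's value under a nonlinear mapping. It uses one learning rate in the regular space and another in the mapped space. We give necessary and sufficient conditions on both the mappings and the rates. When the regular-space rate decays with bounded variation, convergence to the optimal values is guaranteed exactly for the *symmetric* homeomorphisms. These need no convexity, differentiability or slope bounds, and can have derivative zero almost everywhere. For continuously differentiable mappings with nonvanishing slope, bounded variation is unnecessary. In both settings, the exact condition to add to the Robbins–Monro conditions is that a running average of the regular-space rate tends to zero. In particular, the published claim that this rate may stay constant fails for every non-affine mapping. We also prove the original authors' conjecture on time-dependent channel weights, without requiring the weights to converge.

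## 1 Introduction

Value-based reinforcement learning estimates expected returns, which can differ by orders of magnitude within one task. A common remedy is to store a nonlinear function of the value (Pohlen et al., 2018). In a stochastic environment this introduces a bias, because the mapping does not commute with expectation.

Van Seijen et al. (2019) removed the bias for logarithmic mappings by splitting the learning rate into a regular-space factor and a mapped-space factor. They proved convergence when the product satisfies the Robbins–Monro conditions and the regular-space factor tends to zero. Fatemi & Tavakoli (2022) extended the algorithm to arbitrary linear reward decompositions and to differentiable, convex or concave mappings with slopes bounded above and below. Their Theorem 1 asserts convergence with no separate condition on the regular-space factor. They also conjecture that the channel weights may change during learning if they settle early enough. We know of no stronger convergence result for this algorithm.

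A different line of work accepts the nonlinearity and studies the resulting nonlinear Bellman equation (van Hasselt et al., 2019). Our concern is recovery of the ordinary optimal value function.

We first show that the theorem of Fatemi & Tavakoli is false as stated, and then determine what is true. Our main theorem says that the algorithm tracks ordinary Q-Learning on every sample path. It holds for a much larger class of mappings, under a weaker rate condition than that of van Seijen et al., and with freely moving weights. Two converse theorems show that the rate condition and the mapping classes are exact.

## 2 Value Mapping

Consider a Markov decision process (MDP) with finitely many states and actions, bounded rewards, discount factor $\gamma\in[0,1)$ and optimal value function $Q^*$. Let $\mathcal F_t$ be the history up to and including the choice of $a_t$. Given $\mathcal F_t$, the pair $(r_t,s_{t+1})$ has the law prescribed by the MDP at $(s_t,a_t)$. The behavior policy is arbitrary, and $\|\cdot\|$ is the maximum norm. Q-Learning changes only the visited entry of its table:

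$$Q^\circ_{t+1}(s_t,a_t)=(1-\alpha_t)Q^\circ_t(s_t,a_t)+\alpha_t\Big(r_t+\gamma\max_{a'}Q^\circ_t(s_{t+1},a')\Big).\tag{1}$$

A *mapping* is a continuous, strictly monotone function $f$ on an open interval $\mathcal D$. We use two alternative assumptions.

**Assumption 1 (symmetric mapping).** Uniformly for $x$ in compact subsets of $\mathcal D$,

$$\frac{f(x+h)-f(x)}{f(x)-f(x-h)}\longrightarrow1\qquad\text{as }h\downarrow0.$$

**Assumption 2 (smooth mapping).** The mapping $f$ is continuously differentiable and $f'$ has no zeros.

Smooth mappings are symmetric by the mean value theorem. Every mapping allowed by Fatemi & Tavakoli extends to a smooth one: its derivative is monotone, hence continuous, and has finite nonzero limits at the ends of its domain. The mapping $\operatorname{sign}(x)(\sqrt{|x|+1}-1)+\varepsilon x$ of Pohlen et al. is also smooth, although it is neither convex nor concave.

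Assumption 1 comes from the theory of quasiconformal maps (Carleson, 1967; Gardiner & Sullivan, 1992) and is much weaker than Assumption 2. There are symmetric mappings that are *singular*, meaning that $f'=0$ almost everywhere (Carleson, 1967; see also Aleksandrov et al., 1999).

### 2.1 Base Algorithm

Write $\rho_t$ for the regular-space rate and $b_t$ for the mapped-space rate. These are $\beta_{reg,t}$ and $\beta_{f,t}$ in Fatemi & Tavakoli. A *schedule* is a choice of $\mathcal F_t$-measurable rates $\rho_t,b_t\in(0,1]$, and we put $\alpha_t=b_t\rho_t$. Given a current value $x$ and a target $U$, the new value $x^+$ is defined by

$$\hat U=x+\rho_t(U-x),\qquad f(x^+)=f(x)+b_t\big(f(\hat U)-f(x)\big).\tag{2}$$

Thus $x^+$ lies between $x$ and $\hat U$.

Conditions on $\alpha_t$ alone cannot ensure convergence. Take one state, one action, $\gamma=0$, and rewards $1$ and $3$ with equal probability. Let $f=\log$, $Q_0\in[1,3]$, $\rho_t=1$ and $b_t=1/(t+1)$. All five hypotheses of Theorem 1 of Fatemi & Tavakoli hold. However, $Q_t$ is the geometric mean of the observed rewards, so it tends to $\sqrt3$, whereas $Q^*=2$.

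The gap is in their Lemma 2. Its statement places an error term inside a bracket multiplied by $\alpha_t$, but its proof bounds the error outside that bracket. After division by $\alpha_t$, the bound no longer decays.

## 3 Reward Decomposition

Additive reward channels were studied by Russell & Zimdars (2003). Without value mappings, Juozapaitis et al. (2019) proved convergence when every channel bootstraps from the greedy action of the combined value.

Let $r^{(1)},\dots,r^{(L)}$ be bounded channel rewards, and define

$$\Lambda=\Big\{\lambda\in\mathbb R^L:\ \sum_j\lambda_jr^{(j)}=r\text{ on every possible transition}\Big\}.$$

We assume that this affine space is nonempty. It often contains more than one point. In an ensemble, where $r^{(j)}=r$ for all $j$, it contains every vector whose entries sum to one.

Channel $j$ has a mapping $f_j$ with domain $\mathcal D_j$ and stores a table $\widetilde Q^{(j)}_t$. We allow the weights $\lambda_t\in\mathbb R^L$ to depend on time and on the history, and set

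$$Q^{(j)}_t=f_j^{-1}\big(\widetilde Q^{(j)}_t\big),\qquad Q_t=\sum_j\lambda_{j,t}Q^{(j)}_t.\tag{3}$$

## 4 Orchestration of Mappings and Channels

### 4.1 Algorithm

The following is the algorithm of Fatemi & Tavakoli, with time-dependent weights.

> **Algorithm 1.** On observing a transition from $(s_t,a_t)$ to $s_{t+1}$, choose $\tilde a_{t+1}\in\arg\max_{a'}Q_t(s_{t+1},a')$. Then, for each channel $j$:
>
> 1. $D^{(j)}_t=r^{(j)}_t+\gamma Q^{(j)}_t(s_{t+1},\tilde a_{t+1})-Q^{(j)}_t(s_t,a_t)$;
> 2. $\hat U^{(j)}_t=Q^{(j)}_t(s_t,a_t)+\rho_tD^{(j)}_t$;
> 3. $\widetilde Q^{(j)}_{t+1}(s_t,a_t)=(1-b_t)\widetilde Q^{(j)}_t(s_t,a_t)+b_tf_j(\hat U^{(j)}_t)$.
>
> All other entries are unchanged.

### 4.2 Convergence

Let $\alpha_t(s,a)$ equal $\alpha_t$ if $(s_t,a_t)=(s,a)$, and zero otherwise. For a real sequence $e=(e_t)$, define the running averages

$$A_0[e]=0,\qquad A_{t+1}[e](s,a)=\big(1-\alpha_t(s,a)\big)A_t[e](s,a)+\alpha_t(s,a)e_t.$$

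Call $e$ *negligible* if $\|A_t[e]\|\to0$. Averaged conditions of this kind are classical for the noise in stochastic approximation (see Wang et al., 1996).

We say that $\rho$ has *bounded variation* if $\sum_n|\rho_{t_{n+1}}-\rho_{t_n}|<\infty$ along the visit times $t_0<t_1<\cdots$ of each state-action pair. Every rate that is monotone in time, or in the visit count, has this property.

**Theorem 1.** *Run Algorithm 1, and run Q-Learning (1) on the same transitions with rates $\alpha_t=b_t\rho_t$ and any initial table. Consider the following conditions:*

1. *For each $j$, all $Q^{(j)}_t(s,a)$ and $\hat U^{(j)}_t$ stay in a compact interval $K_j\subset\mathcal D_j$.*
2. *The weights are bounded and $\operatorname{dist}(\lambda_t,\Lambda)\to0$.*
3. *$\sum_t\alpha_t(s,a)=\infty$ for every $(s,a)$.*
4. *The sequence $\rho$ is negligible.*
5. *Either (a) all $f_j$ are smooth, or (b) all $f_j$ are symmetric and $\rho$ has bounded variation.*

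*On every sample path satisfying these conditions, $\|Q_t-Q^\circ_t\|\to0$. If they hold almost surely, and $\sum_t\alpha_t^2<\infty$ almost surely, then $Q_t\to Q^*$ almost surely.*

The proof is in Appendix A. Condition 1 is automatic if $K_j$ contains the initial values and all values of $r^{(j)}/(1-\gamma)$, since every new value is then a convex combination of points of $K_j$. No clipping is needed in that case. Condition 4 holds if $\rho_t\to0$. It also holds if $\sum_tb_t\rho_t^2<\infty$, which permits $\rho_t=1$ infinitely often.

The converses need only very small problems. A *test problem* has one state, one action and one channel of weight one. Its rewards are $(1-\gamma)u_t$, where the $u_t$ are independent and identically distributed on two points $u_-<u_+$ of $\mathcal D$. Its initial value lies in $[u_-,u_+]$. Conditions 1 and 2 therefore hold, and $Q^*=\mathbb Eu_t$. In the next two theorems, $\gamma\in[0,1)$ is arbitrary.

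**Theorem 2 (the rate condition is necessary).** *For every non-affine mapping $f$ there is a test problem with the following property. Take any schedule with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and suppose that $f$ is smooth or $\rho$ has bounded variation. Then, almost surely, $Q_t\to Q^*$ implies that $\rho$ is negligible.*

Under Condition 5 and the Robbins–Monro conditions, convergence on this one problem is thus almost surely equivalent to Condition 4. With constant $\rho$, convergence to $Q^*$ has probability zero.

Call a schedule *standard* if $\rho_t\to0$, $\sum_t\alpha_t^2<\infty$ and Condition 3 holds. These are the rate conditions of van Seijen et al.

**Theorem 3 (the mapping classes are exact).** *Let $f$ be a mapping.*

1. *If $f$ is not symmetric, there is a test problem on which, for every $\eta>0$, some standard schedule with $\rho$ of bounded variation gives $\mathbb P(Q_t\to Q^*)\le\eta$.*
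2. *Suppose $f$ has a corner, that is, a point with distinct, finite, nonzero one-sided derivatives. Then there is a test problem on which every deterministic nonincreasing schedule with $\rho_t\to0$ and $b_t\log t\to0$ gives $\mathbb P(Q_t\to Q^*)<1$.*
3. *If $f$ is symmetric but not smooth, there are a test problem, a deterministic standard schedule and a reward sequence for which $Q_t-Q^\circ_t\not\to0$.*
4. *If $f$ is symmetric and singular, there are a test problem with constant reward and a deterministic standard schedule for which $Q_t$ converges to a value other than $Q^*$.*

The proofs are in Appendices B and C. The schedule in part 1 uses the history, but only to skip entries of a fixed list.

The results give the following classification under Conditions 1–3 and $\sum\alpha_t^2<\infty$. In each row, any mappings from the stated class may be combined, and any mapping outside it already fails with one channel. Sufficiency in the first row holds because the error term in Appendix A vanishes for affine mappings.

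| Schedules | Guarantee on every MDP | Exact class of mappings |
|---|---|---|
| Constant $\rho$ | $Q_t\to Q^*$ almost surely | Affine |
| All standard schedules | $Q_t-Q^\circ_t\to0$ on every path | Smooth |
| Standard, $\rho$ of bounded variation | $Q_t\to Q^*$ almost surely | Symmetric |

### 4.3 Remarks

**Time-dependent channels.** Condition 2 covers weights that converge to a point of $\Lambda$ at any speed, which proves the conjecture of Fatemi & Tavakoli under the corrected rate condition. It also covers weights that never converge. An ensemble may switch between mappings at every step by any rule.

**Slope of mappings.** With a decaying rate of bounded variation, convergence depends on whether the slopes just to the left and right of each point agree. Their size is irrelevant. For example, a concave mapping with two linear pieces satisfies the earlier slope bounds, yet Theorem 3(2) shows that it can fail with $b_t=\rho_t=(t+1)^{-1/2}$. The LogLin mapping of Fatemi & Tavakoli matches the slopes at its break-point and is covered by Theorem 1.

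**Constant regular-space rate.** A small constant rate still gives an approximate guarantee. Assume Conditions 1 and 3 and fixed weights $\lambda\in\Lambda$. Suppose that $|D^{(j)}_t|\le B$, and that on $K_j$ the derivative $f_j'$ is $\ell_j$-Lipschitz with $|f'_j|\ge\delta_j>0$. Appendix A shows that

$$\limsup_t\|Q_t-Q^\circ_t\|\le\frac{B^2}{1-\gamma}\Big(\sum_j|\lambda_j|\frac{\ell_j}{\delta_j}\Big)\limsup_t\|A_t[\rho]\|.\tag{4}$$

For constant $\rho$, the last factor equals $\rho$.

## 5 A Worked Example

The linear dependence on $\rho$ in (4) is attained. Return to the example of Section 2.1, now with any constant $\rho\in(0,1]$. The conditional mean increment of $y_t=\log Q_t$ is $b_tm(y_t)$, where

$$m(y)=\mathbb E\log(1-\rho+\rho re^{-y}).$$

On $[0,\log3]$ we have $m'\le-c$ for some $c>0$, and $m$ has one zero $y^*$. For a constant $C$, therefore,

$$\mathbb E[(y_{t+1}-y^*)^2\mid\mathcal F_t]\le(1-2cb_t)(y_t-y^*)^2+Cb_t^2.$$

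By supermartingale convergence, $(y_t-y^*)^2$ converges and $\sum b_t(y_t-y^*)^2<\infty$ almost surely. Hence $y_t\to y^*$. The limit $x=e^{y^*}$ solves $(x+\rho(1-x))(x+\rho(3-x))=x^2$, which gives

$$Q^*-\lim_tQ_t=\frac{\rho}{2+\sqrt{4-2\rho+\rho^2}}\ge\frac\rho4.$$

## 6 Conclusion

Orchestrated value mapping tracks Q-Learning when the regular-space rate vanishes on average, and no non-affine mapping permits a constant rate. For decaying rates of bounded variation, the admissible mappings are exactly the symmetric ones.

Our results are tabular and assume $\gamma<1$. We have not identified the exact class for almost sure convergence under all standard schedules, including those of unbounded variation. Theorems 1 and 3 show that it contains the smooth mappings and is strictly smaller than the symmetric class.

## Appendix A. Proof of Theorem 1

We begin with a deterministic form of the usual contraction argument (Jaakkola et al., 1994; Tsitsiklis, 1994).

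**Lemma 1.** *Assume Condition 3.*

1. *$\limsup\|A_t[e]\|\le\limsup|e_t|$.*
2. *If $\sum_t\alpha_t(s,a)e_t$ converges for every $(s,a)$, then $e$ is negligible.*
3. *Let $\Delta_t$ be a bounded sequence of tables that changes only at the visited entry, according to*
$$\Delta_{t+1}(s_t,a_t)=(1-\alpha_t)\Delta_t(s_t,a_t)+\alpha_t(\psi_t+e_t),\qquad|\psi_t|\le\gamma\|\Delta_t\|+o(1).$$
*Then $(1-\gamma)\limsup\|\Delta_t\|\le\limsup\|A_t[e]\|$.*

*Proof.* Each entry of $A_t[e]$ is a combination of $e_0,\dots,e_{t-1}$ with nonnegative weights of sum at most one. By Condition 3, the weight of each fixed term tends to zero. This proves part 1.

For part 2, fix $(s,a)$ and put $T_t=\sum_{n\ge t}\alpha_n(s,a)e_n$ and $Z_t=A_t[e](s,a)+T_t$. Then

$$Z_{t+1}=(1-\alpha_t(s,a))Z_t+\alpha_t(s,a)T_t.$$

Since $T_t\to0$, the same argument gives $Z_t\to0$.

For part 3, unrolling gives $\Delta_t=A_t[\psi]+A_t[e]+o(1)$. Apply part 1 to $\psi$ and rearrange. ∎

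Define the error $e^{(j)}_t$ by

$$Q^{(j)}_{t+1}(s_t,a_t)=Q^{(j)}_t(s_t,a_t)+\alpha_t\big(D^{(j)}_t+e^{(j)}_t\big).\tag{5}$$

The main step is the following lemma, whose proof comes after that of the theorem.

**Lemma 2.** *Under Conditions 1, 3, 4 and 5, each sequence $e^{(j)}$ is negligible.*

For $\nu\in\mathbb R^L$, write $Q^\nu_t=\sum_j\nu_jQ^{(j)}_t$ and $e^\nu_t=\sum_j\nu_je^{(j)}_t$. The tables $Q^\nu_t$ are bounded, and $e^\nu$ is negligible by Lemma 2.

Fix $\lambda\in\Lambda$ and let $N$ be the linear space $\Lambda-\lambda$. For $\nu\in N$ the rewards cancel in (5), leaving

$$Q^\nu_{t+1}(s_t,a_t)=(1-\alpha_t)Q^\nu_t(s_t,a_t)+\alpha_t\big(\gamma Q^\nu_t(s_{t+1},\tilde a_{t+1})+e^\nu_t\big).$$

Lemma 1(3) gives $Q^\nu_t\to0$. By Condition 2, $\lambda_t=\lambda+\nu_t+o(1)$ for a bounded sequence $\nu_t\in N$. Expanding $\nu_t$ in a basis of $N$, we obtain

$$\zeta_t:=\|Q_t-Q^\lambda_t\|\to0.$$

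The tables $Q_t^\circ$ are bounded because the rewards are bounded and $\gamma<1$. By (1) and (5), $\Delta_t=Q^\lambda_t-Q^\circ_t$ obeys the recursion in Lemma 1(3), with error $e^\lambda$ and

$$\psi_t=\gamma\Big(Q^\lambda_t(s_{t+1},\tilde a_{t+1})-\max_{a'}Q^\circ_t(s_{t+1},a')\Big).$$

Since $\tilde a_{t+1}$ is greedy for $Q_t$, we have $|\psi_t|\le\gamma\|\Delta_t\|+2\gamma\zeta_t$. Therefore

$$(1-\gamma)\limsup\|Q_t-Q^\circ_t\|\le\limsup\|A_t[e^\lambda]\|.\tag{6}$$

The right side is zero, which proves the pathwise assertion.

It remains to recall why $Q_t^\circ\to Q^*$. The difference $Q^\circ_t-Q^*$ obeys the same type of recursion, with $|\psi_t|\le\gamma\|Q_t^\circ-Q^*\|$ and

$$e_t=r_t+\gamma\max_{a'}Q^*(s_{t+1},a')-Q^*(s_t,a_t).$$

These errors are bounded martingale differences. A square-integrable martingale converges almost surely on the event that its conditional variances are summable. Thus $\sum_t\alpha_t(s,a)e_t$ converges almost surely when $\sum\alpha_t^2<\infty$. Parts 2 and 3 of Lemma 1 complete the proof. ∎

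### Proof of Lemma 2

Fix a channel and omit its index. Replacing $f$ by $-f$ does not change (2), so assume that $f$ is increasing. By Condition 1, there is $B>0$ with $|D_t|\le B$ for all $t$.

#### Part 1: Smooth mappings

Let $\delta=\min_Kf'$, and let $\omega$ be the modulus of continuity of $f'$ on $K$. The mean value theorem applied to (2) gives

$$f'(\xi_1)(x^+-x)=\alpha_tf'(\xi_2)D_t,$$

with $\xi_1,\xi_2$ between $x$ and $\hat U$. Hence

$$|e_t|\le B\,\omega(B\rho_t)/\delta.\tag{7}$$

For each $\eta>0$ there is thus a constant $C_\eta$ with $|e_t|\le\eta+C_\eta\rho_t$. Condition 4 gives $\limsup\|A_t[e]\|\le\eta$, so $e$ is negligible.

For fixed weights, $\zeta_t=0$ and (6) needs neither Condition 4 nor Lemma 2. Combining it with (7) proves (4).

#### Part 2: Symmetric mappings

Here the individual errors need not be small. We change coordinates at the scale of $\rho_t$, so that the error becomes a small term plus a telescoping term.

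*Step 1: distance from a chord.* Choose a compact interval $K'\subset\mathcal D$ containing $K$ in its interior, and set

$$\epsilon(h)=\sup\left\{\frac{|f(x+k)-2f(x)+f(x-k)|}{f(x+k)-f(x-k)}:\ 0<k\le h,\ [x-k,x+k]\subset K'\right\}.$$

Symmetry gives $\epsilon(h)\to0$. Take $h$ small enough that $K+[-2h,2h]\subset K'$ and $\epsilon:=\epsilon(h)\le1/3$. Put $R=(1+\epsilon)/(1-\epsilon)$, so that $R\le2$ and $R-1\le3\epsilon$. The increments of $f$ over two adjacent intervals of length $h$ in $K'$ have ratio in $[1/R,R]$.

For $[l,l+h]\subset K'$, let

$$g(v)=\frac{f(l+vh)-f(l)}{f(l+h)-f(l)},\qquad 0\le v\le1.$$

By induction, the increment of $g$ over a dyadic interval of length $2^{-n}$ is at most $((1+\epsilon)/2)^n$. At the midpoint of that interval, $g$ differs from the average of its endpoint values by at most $\epsilon/2$ times the increment. Summing the differences between successive dyadic linear interpolants gives

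$$|g(v)-v|\le\sum_{n\ge0}\frac\epsilon2\Big(\frac{1+\epsilon}2\Big)^n=\frac{R-1}2.\tag{8}$$

Estimates of this type are standard for symmetric maps (see Gardiner & Jiang, 2008).

*Step 2: one update in new coordinates.* Let $F_h$ be the piecewise linear interpolant of $f$ on the cells of the grid $h\mathbb Z$ contained in $K'$, and put $\phi_h=F_h^{-1}\circ f$. The map $\phi_h$ sends each cell onto itself. By (8),

$$|\phi_h(x)-x|\le h(R-1)/2\le h.\tag{9}$$

Consider an update with $B\rho\le h\le4B\rho$. The points $x$, $\hat U=x+\rho D$ and $x^+$ lie in the union of two adjacent cells. So do their images $X,V,X^+$ under $\phi_h$. Equation (2) becomes

$$F_h(X^+)-F_h(X)=b\big(F_h(V)-F_h(X)\big).$$

The two slopes of $F_h$ on these cells have ratio in $[1/R,R]$. Hence $X^+-X=\vartheta b(V-X)$ for some $\vartheta\in[1/R,R]$. Also, (9) gives $|V-X-\rho D|\le h(R-1)$. It follows that

$$|X^+-X-\alpha D|\le bRh(R-1)+\alpha B(R-1)\le27B\epsilon(h)\alpha.\tag{10}$$

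This bound holds however small $b$ is.

*Step 3: changing the grid.* Fix a state-action pair and index its visits by $n$. Let $x_n$ be its channel value before visit $n$. Bounded variation makes $\rho_n$ converge, and Conditions 3 and 4 force the limit to be zero.

Starting from a large $n_0$, let $n_{k+1}$ be the first $n>n_k$ with $\rho_n\notin[\rho_{n_k}/2,\,2\rho_{n_k}]$. It is finite because $\rho_n\to0$. Set $h_k=2B\rho_{n_k}$. For $n_0$ large, every $h_k$ is small enough for Step 1. In the block $n_k\le n<n_{k+1}$ we have $B\rho_n\le h_k\le4B\rho_n$. Since $|\rho_{n_{k+1}}-\rho_{n_k}|\ge\rho_{n_k}/2$,

$$\sum_kh_k\le4B\sum_n|\rho_{n+1}-\rho_n|<\infty.\tag{11}$$

Write $w_k(x)=x-\phi_{h_k}(x)$. Within block $k$, (5) and (10) give

$$\alpha_ne_n=\alpha_ne'_n+w_k(x_{n+1})-w_k(x_n),\qquad|e'_n|\le27B\epsilon(h_k).$$

Thus $e'_n\to0$. By (9), every sum of consecutive terms $\alpha_n(e_n-e'_n)$ within block $k$ has absolute value at most $2h_k$. By (11), the series $\sum_n\alpha_n(e_n-e'_n)$ converges. This holds for every state-action pair, so parts 1 and 2 of Lemma 1 show that $e$ is negligible. ∎

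## Appendix B. Proof of Theorem 2

In a test problem, write $x_t=Q_t$, $p=\mathbb P(u_t=u_+)$ and $\sigma_t=(1-\gamma)\rho_t$. The update is

$$f(x_{t+1})-f(x_t)=b_t\big[f(x_t+\sigma_t(u_t-x_t))-f(x_t)\big].\tag{12}$$

Its conditional mean is $b_tG(x_t,\sigma_t)$, where

$$G(x,\sigma)=\mathbb Ef(x+\sigma(u-x))-f(x).$$

We first choose a problem in which the bias has the same sign at every scale. Take $[u_-,u_+]\subset\mathcal D$ on which $f$ differs from its chord $\ell$. For a suitable sign $\chi$ and a small $c>0$, the function

$$\Phi(x)=\chi(f(x)-\ell(x))+c(x-u_-)(x-u_+)$$

is positive somewhere on this interval and vanishes at both ends. It therefore attains its maximum at an interior point $z$. Choose $p$ so that $\mathbb Eu=z$. The variable $Y=z+\sigma(u-z)$ has mean $z$, and $\mathbb E\Phi(Y)\le\Phi(z)$. Hence

$$\chi G(z,\sigma)\le-c\sigma^2\operatorname{Var}u.$$

With $H(x,\rho)=\chi G(x,(1-\gamma)\rho)/\rho$, there is consequently $c'>0$ such that

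$$H(z,\rho)\le-c'\rho\qquad(0<\rho\le1).\tag{13}$$

If $\rho$ has bounded variation and $\inf\rho_t=0$, then $\rho_t\to0$ and there is nothing to prove. We may thus restrict attention to paths on which $f$ is smooth or $\inf\rho_t>0$. In either case, the quotients

$$\frac{f(x+(1-\gamma)\rho(u_\pm-x))-f(x)}{\rho}$$

are bounded and uniformly continuous over the relevant range of $(x,\rho)$. In the smooth case, this is because they extend continuously to $\rho=0$.

Write

$$\chi\big(f(x_{t+1})-f(x_t)\big)=\alpha_tH(x_t,\rho_t)+\xi_t.$$

The $\xi_t$ are bounded martingale differences. On the paths considered, their conditional variances are $O(\alpha_t^2)$, so $\sum\xi_t$ converges almost surely there.

Suppose $x_t\to z=Q^*$. The left side telescopes, so $\sum\alpha_tH(x_t,\rho_t)$ converges. Uniform continuity gives $H(x_t,\rho_t)-H(z,\rho_t)\to0$. By Lemma 1, the sequence $H(z,\rho_t)$ is negligible. Finally, (13) yields

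$$0\le c'A_t[\rho]\le-A_t[H(z,\rho)]\to0.\qquad∎$$

## Appendix C. Proof of Theorem 3

We keep the notation of Appendix B and take $f$ increasing. Schedules are specified by $b\in(0,1]$ and $\sigma\in(0,1-\gamma]$, with $b\sigma=(1-\gamma)\alpha$. When $b=1$, update (12) is simply $x^+=x+\sigma(u-x)$. Let $\mu$ be the measure with $\mu([l,m])=f(m)-f(l)$.

Replacing $f(x)$ by $-f(-x)$ and negating the rewards and initial value reflects the process. We use this reflection in Parts 1 and 2.

### Part 1

An asymmetry of $f$ creates a barrier at one location and one scale. We hold the iterate behind a sequence of such barriers.

*The barriers.* After reflection and passage to a subsequence, there are $\theta\in(0,1)$, $z_n\to z\in\mathcal D$ and $h_n\downarrow0$ with

$$f(z_n+h_n)-f(z_n)\le\theta\big(f(z_n)-f(z_n-h_n)\big).$$

Choose $k$ and $p$ with $1<k<p/(1-p)<1/\theta$. For a small $d>0$, set $u_+=z+d$ and $x_0=u_-=z-kd$. Then $Q^*>z$.

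Discard finitely many indices so that $z_n<u_+$, $z_n-u_-\ge\max(d,u_+-z_n)$, and $\varsigma_n:=h_n/(u_+-z_n)\le1$. Monotonicity gives

$$G(z_n,\varsigma_n)\le\big(p\theta-(1-p)\big)\big(f(z_n)-f(z_n-h_n)\big)<0.$$

By continuity, $G(\cdot,\varsigma_n)\le0$ on $[z_n,z'_n]$ for some $z'_n\in(z_n,z_n+h_n]$.

Choose increasing integers $M_n$ with $p^{M_n}\le\eta2^{-n-1}$, and put

$$\epsilon_n=(1-\gamma)2^{-n}(k+2)^{-M_n}.$$

Pass to a subsequence of the barriers such that $\varsigma_n\le\epsilon_n$ and both $z_n$ and $z'_n$ are within $d\epsilon_n/2$ of $z$. Then $z'_n-z_{n+1}\le d\epsilon_n$. Stage $n\ge1$ of the schedule has two phases.

*Holding phase.* Take $N_n$ steps with $\sigma=\varsigma_n$ and $b=1/(N_n\varsigma_n)$. Let $C=f(u_+)-f(u_-)$. Each increment of $f(x_t)$ has size at most $Cb$, so its martingale part has total variance at most $C^2/(N_n\varsigma_n^2)$ over the phase.

Suppose the phase starts at or below $z_n$ and later exceeds $z'_n$. After the last preceding visit to $(-\infty,z_n]$, and until the first passage above $z'_n$, the drift is nonpositive. The martingale must therefore rise by at least $f(z'_n)-f(z_n)-Cb$. By Kolmogorov's maximal inequality, the probability of this tends to zero as $N_n\to\infty$, uniformly in the starting point. Choose $N_n\ge2^n$ so that $b\le1$ and the probability is at most $\eta2^{-n-1}$.

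*Return phase.* For $i=0,\dots,M_n-1$, take a step with $b=1$ and $\sigma=\epsilon_n(k+2)^i$. Skip all remaining steps of this phase as soon as $x\le z_{n+1}$.

Suppose that $0<x-z_{n+1}\le d\sigma$ before one of these steps. The outcome $u_-$ lowers $x$ by at least $d\sigma$ and ends the phase. The outcome $u_+$ raises $x$ by at most $(k+1)d\sigma$, so the same inequality holds for the next value of $\sigma$. A phase starting at or below $z'_n$ therefore ends at or below $z_{n+1}$, except with probability at most $p^{M_n}$.

*Conclusion.* Each holding phase contributes $1$ to $\sum b\sigma$ and $1/N_n$ to $\sum(b\sigma)^2$. The values of $\sigma$ in return phase $n$ sum to at most $2^{-n}$, and $\sum\varsigma_n<\infty$. Hence, on every path, the schedule is standard and $\rho$ has bounded variation. With probability at least $1-\eta$, every stage $n$ starts at or below $z_n$. On that event, $\liminf x_t\le z<Q^*$. ∎

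### Part 2

After reflection, the one-sided derivatives at the corner $z$ satisfy $0<f'_+<f'_-$. Set $u_\pm=z\pm d$ for a small $d>0$, let $x_0=u_-$, and choose $p$ with $1<p/(1-p)<f'_-/f'_+$. Again $Q^*>z$.

Let $\psi(v)=f'_+v$ for $v\ge0$ and $\psi(v)=f'_-v$ for $v<0$. With $x=z+\sigma v$, as $\sigma\to0$,

$$\frac{f(x+\sigma(u_\pm-x))-f(x)}\sigma\longrightarrow\psi(v\pm d)-\psi(v)$$

uniformly for bounded $v$. The mean of the limit is negative at $v=0$. Hence there are $\kappa,c,C>0$ such that, for all large $t$:

- the increment (12) has size at most $Cb_t\sigma_t$ if $x_t\in[z-(\kappa+2d)\sigma_t,z]$;
- its conditional mean is at most $-cb_t\sigma_t$ if $x_t\in W_t:=(z-\kappa\sigma_t,z]$;
- $f(z)-f(z-\kappa\sigma_t)\ge2c\sigma_t$.

A step moves $x_t$ by at most $2d\sigma_t$, and $b_t\to0$. So, for large $n$, the event $x_n\le z-\kappa\sigma_n$ implies $f(x_{n+1})\le f(z)-c\sigma_n$.

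On that event, consider $\exp\big(\nu_n(f(x_t)-f(z))\big)$ for $t\ge n+1$, where $\nu_n=c/(C^2b_n\sigma_n)$. Stop it at the first such $t$ with $x_t\notin W_t$. Since $b_t\sigma_t\le b_n\sigma_n$,

$$-\nu_ncb_t\sigma_t+\tfrac12\nu_n^2C^2b_t^2\sigma_t^2\le0.$$

Hoeffding's lemma therefore makes the stopped process a supermartingale. The probability that it stops with $x_t>z$ is at most $\exp(-c^2/(C^2b_n))$.

These bounds are summable because $b_n\log n\to0$. Choose a large $N$ such that their sum over $n\ge N$ is below $1/2$ and $\kappa\sigma_N\le d$. With probability $(1-p)^N$, the first $N$ outcomes are all $u_-$, and then $x_N=u_-$. Any later first passage above $z$ is preceded by a last time $n\ge N$ with $x_n\le z-\kappa\sigma_n$. A union bound over $n$ shows that $x_t\le z$ for all $t$ with probability at least $(1-p)^N/2$. ∎

### Part 3

Write $\operatorname{sl}(I)=\mu(I)/|I|$. If, at every point $z$, $\log\operatorname{sl}(I)$ had a finite limit as both endpoints of $I$ tend to $z$, then $f$ would be smooth. So there are a point $z$ and pairs of intervals shrinking to $z$ whose log-slopes differ by at least a fixed positive amount.

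Let $J_n$ be the convex hull of the $n$th pair. For one member $I_n=[l_n,m_n]$ of that pair, the ratio $\theta_n=\operatorname{sl}(I_n)/\operatorname{sl}(J_n)$ stays away from $1$.

Translate $J_n$ so that its right endpoint is $m_n$. It still contains $I_n$. Its mass changes by a factor tending to one, by (8) applied to an interval of length $2|J_n|$ containing both positions. After passing to a subsequence, we may assume that $\theta_n\to\theta\in[0,\infty]\setminus\{1\}$.

Set $u_\pm=z\pm d$ for a small $d>0$. Thin the sequence so that $J_n$ is within $(1-\gamma)d\,2^{-n-2}$ of $z$. The following two steps take $l_n$ to $m_n$ and back:

- outcome $u_+$, with $b=1$ and $\sigma=|I_n|/(u_+-l_n)$;
- outcome $u_-$, with $b=\mu(I_n)/\mu(J_n)$ and $\sigma=|J_n|/(m_n-u_-)$.

Call the two products $b\sigma$ respectively $\tau_n$ and $\tau'_n$. Both tend to zero, and $\tau'_n/\tau_n\to\theta$. For Q-Learning, the same two steps form an affine contraction with factor $(1-\tau_n)(1-\tau'_n)$ and fixed point

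$$\frac{\tau_n(1-\tau'_n)u_++\tau'_nu_-}{\tau_n(1-\tau'_n)+\tau'_n}\longrightarrow z':=\frac{u_++\theta u_-}{1+\theta}\ne z,$$

where $z'=u_-$ if $\theta=\infty$.

Start at $l_1$. In stage $n$, repeat the cycle $\lceil n/(\tau_n+\tau'_n)\rceil$ times, and then move to $l_{n+1}$ by at most one step with $b=1$. In this stage every $\sigma$ is at most $(1-\gamma)2^{-n}$, and $\sum b\sigma$ lies between $n$ and $n+3$. The schedule is therefore standard. We have $Q_t\to z$, while $Q^\circ_t\to z'$ along the ends of the stages. ∎

### Part 4

Take $u_t=u_+$ for all $t$, so that $Q^*=u_+$. Choose $I=[u_-,v]\subset\mathcal D$ with $v<u_+$ and $|I|\le(1-\gamma)(u_+-v)$. By symmetry, we can make $I$ so short that each half of any subinterval carries at least one third of that subinterval's mass.

For $x<x'\le y$ in $I$, one update moves from $x$ to $x'$ with intermediate target $\hat U=y$, provided that

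$$\sigma=\frac{y-x}{u_+-x},\qquad b=\frac{\mu([x,x'])}{\mu([x,y])}.$$

Call $b(y-x)$ the *cost* of this step. It lies between two fixed positive multiples of $\alpha$.

*Claim.* For every integer $n\ge0$, every interval $J=[l,m]\subset I$ can be crossed in finitely many steps with intermediate targets in $J$, total cost at least $n|J|/10$, and an arbitrarily small sum of squared costs.

For $n=0$, use short equal steps with $b=1$. Suppose the claim holds for $n$. Since $\mu$ is singular, the left half of $J$ contains a compact Lebesgue-null set of mass at least $\mu(J)/4$. Cover it by a finite union $E$ of closed intervals in that half, with $|E|\le|J|/(4(n+1))$.

Cross the components of $E$ in short steps with $y=m$. A step from $x$ to $x'$ then has cost between

$$\frac{\mu([x,x'])|J|}{2\mu(J)}\qquad\text{and}\qquad\frac{3\mu([x,x'])|J|}{\mu(J)}.$$

These costs total at least $|J|/8$, and their sum of squares tends to zero under subdivision. Cross the remaining intervals using the induction hypothesis. The total cost is at least

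$$\frac{|J|}8+\frac n{10}\big(|J|-|E|\big)\ge\Big(\frac18+\frac n{10}-\frac1{40}\Big)|J|=\frac{n+1}{10}|J|.$$

This proves the claim.

Now divide $[u_-,v)$ into consecutive intervals $J_1,J_2,\dots$ and start at $u_-$. By the claim, $J_k$ can be crossed with total cost at least $1$ and sum of squared costs at most $2^{-k}$. During that crossing, $\sigma\le|J_k|/(u_+-v)$, which tends to zero. The resulting deterministic schedule is standard, and $Q_t\to v<Q^*$. ∎
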